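# The computational limits of covariance rotation in closed form moment matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed form moment matching gives valid probabilities only for a suitable factor of the covariance matrix, and a recent method looks for that factor by local search over rotations. We study how far this search can be improved in the worst case. For the sum of the fourth powers of the factor, every local minimiser is within a ratio of three of the optimum, and a short sequence of plane rotations achieves the same ratio. We prove that achieving any constant ratio below three is NP-hard. For the generator that matches pooled moments, with its skewness direction fixed, this divides the targets into a range where no factor works, a range where every local minimiser works, and an intermediate range in whose interior feasibility is NP-hard. For the generalised unscented transform, deciding whether a feasible rotation exists is NP-hard for every fixed rational pair of nonzero skewness and kurtosis strictly above Pearson's bound, common to all assets. This holds even when the targets are the exact moments of a sample supplied with the input and the smallest eigenvalue of the correlation matrix is bounded away from zero.

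## 1. Introduction

A stochastic program sees uncertainty only through its scenarios, and in many applications these are rebuilt whenever new data arrive. A scenario generator is therefore judged by its running time as well as by the statistics it reproduces.

Closed form generators are attractive on both counts. For $n$ assets, the method of Ponomareva, Roman and Date (2015), abbreviated PRD, reproduces the mean, the covariance and the pooled third and fourth moments. The generalised unscented transform of Ebeigbe et al. (2021), abbreviated GenUT, reproduces the mean, the covariance and each marginal third and fourth moment with $2n+1$ points. Both use the columns of a covariance factor as directions, and both can return negative weights.

Contreras (2026) showed that rotating the factor often removes these weights. For PRD, the best factor minimises the sum $\Lambda$ of the fourth powers of its entries. For GenUT, the factor must satisfy an explicit probability budget. In that paper's experiments, local search brings $\Lambda$ within a ratio of $1.10$ of its lower bound on the synthetic data and makes GenUT feasible on all 207 datasets. The searches have no guarantee, however, and an unsuccessful search proves nothing. This raises the question of whether a better algorithm could always approach the minimum of $\Lambda$, or always find a feasible rotation when one exists.

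We show that neither is possible in polynomial time unless $\mathrm P=\mathrm{NP}$. To illustrate, let every asset have unit variance, skewness $0.3$ and kurtosis $K$, and run PRD with skewness direction $(0.4,\dots,0.4)$. No factor works when $K\le1.56$, and every local minimiser of $\Lambda$ works when $K\ge3.18$. For each fixed $K$ between $1.57$ and $3.17$, deciding whether some factor works is NP-hard. For GenUT the decision is NP-hard at every rational $K$ above Pearson's bound $1.09$, however large $K$ is.

There are three main results. First, the approximation threshold for $\Lambda$ is exactly three. Second, this threshold determines the hard range of PRD when its direction is fixed. Third, feasibility for GenUT is NP-hard at every rational target with nonzero skewness strictly inside Pearson's region, even when a sample with exactly the target moments is given. The last restriction matters because practical targets are usually sample moments. It also shows that the difficulty lies in the form of the scenarios, since the targets are known to be attainable.

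Section 2 discusses earlier work and Section 3 states the results. Section 4 builds the hard instances and deduces the theorems, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. Related literature

Scenario generation by moment matching goes back to Høyland and Wallace (2001). Contreras, Bosch and Herrera (2018) optimised the probabilities of PRD for a given factor. Contreras (2026) made the factor a decision variable, derived the feasibility conditions used here, and studied existence for two assets. The function $\Lambda$ is the quartimax criterion of Neuhaus and Wrigley (1954), and the plane rotation formula in Proposition 1 is classical in that setting.

Moment problems for binary variables are known to be hard. Pitowsky (1991) proved that membership in the correlation polytope is NP-complete. Caprara et al. (2026) show that deciding whether few generators suffice remains hard when membership is promised. Kurkin, Molteni and Dunjko (2026) and Crognaletti et al. (2026) prove hardness of matching selected moments of bits to constant accuracy. In our setting the scenarios are real vectors, the whole covariance matrix is prescribed, and the kurtosis need not be close to that of a two point law. For real variables, Wang, Wang and Wang (2019) used a fourth moment obstruction to show that some correlation matrices are incompatible with uniform marginals.

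Our reduction borrows two ideas from complexity theory. The first is to encode a repeated two player game by linear equations and then apply the central limit theorem. It is due to Guruswami et al. (2016) and Briët, Regev and Saket (2017), building on the smooth games of Khot (2002), and our decoding argument follows Briët, Regev and Saket. Their method produces a subspace, whereas we must write down the exact covariance matrix of solutions that we cannot compute. For this we use local simulation, as in zero knowledge proofs (Dwork et al., 1992; Gur, O'Connor and Spooner, 2024), with masks in the style of Ishai, Sahai and Wagner (2003). Broadbent and Grilo (2022) used local simulation for a similar purpose in a quantum consistency problem.

Two further steps are specific to rotations. Lemma 6 turns hidden scenarios into a square factor whose entrywise powers can be inverted with uniform control. Lemma 8 separates general samples from distributions built along lines through the mean. We know of no earlier hardness result for either rotation problem.

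## 3. Moment matching and the cost of rotation

Unless stated otherwise, the mean is zero and $\Sigma$ is a positive definite correlation matrix of order $n$. A *factor* is a real square matrix $L$ with $LL^\top=\Sigma$, and $L_i$ is its $i$th column. We write $L^{\circ p}$ for the entrywise power, $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^\top$ and $[m]=\{1,\dots,m\}$.

Every asset has target skewness $S$ and raw kurtosis $K$, so Pearson's inequality reads $K\ge1+S^2$. The *pooled* skewness and kurtosis of a centred vector $X$ with covariance $\Sigma$ are $n^{-1}\sum_j\mathbb E X_j^3$ and $n^{-1}\sum_j\mathbb E X_j^4$.

Inputs are rational. A task is called NP-hard if a polynomial time algorithm for it would imply $\mathrm P=\mathrm{NP}$.

### 3.1. The two constructions

When $L^{\circ3}$ and $L^{\circ4}$ are nonsingular, put $u=S(L^{\circ3})^{-1}\mathbf 1$, $w=K(L^{\circ4})^{-1}\mathbf 1$ and $d_i=w_i-u_i^2$. By Theorem 2 of Contreras (2026), GenUT gives a probability distribution with the target moments exactly when
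$$
d_i>0\quad(i\in[n]),\qquad \sum_i 1/d_i\le1. \tag{1}
$$
A factor is *feasible* if both powers are nonsingular and (1) holds.

Let $\Lambda(L)=\sum_{i,j}L_{ji}^4$, and let $\Lambda^*(\Sigma)$ be its minimum over all factors. PRD with direction $\rho\mathbf 1$, where $0<\rho<1$, requires the correlation matrix $R=(\Sigma-\rho^2J)/(1-\rho^2)$ to be positive definite. It uses the columns of $\sqrt{1-\rho^2}\,L$ for a factor $L$ of $R$. By Corollary 2 of the same paper, valid probabilities exist for this factor exactly when
$$
K-\frac{S^2}{\rho^2}\ \ge\ \Bigl(\rho^2+(1-\rho^2)\sqrt{\Lambda(L)}\Bigr)^2. \tag{2}
$$

A *line mixture* is a finite mixture of laws of the form $T\ell$, where $\ell$ is a fixed vector and $T$ is a scalar random variable with mean zero. Every valid output of either generator is a line mixture.

### 3.2. The minimum quartic factor

For a general covariance matrix, put $\Theta=\sum_j\Sigma_{jj}^2$. Every factor satisfies $\Theta/n\le\Lambda(L)\le\Theta$ (Contreras, 2026, Proposition 4). An elementary argument shows that local search reduces this range to a constant ratio.

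**Proposition 1.** *Let $\Sigma$ be any positive definite matrix of order $n\ge2$. Every local minimiser of $\Lambda$ among its factors satisfies $\Lambda\le3\Theta/(n+2)$. From any factor, at most $\lceil2n\ln n\rceil$ greedily chosen rotations of two columns by $45^\circ$ give $\Lambda\le3\Theta/n$.*

*Proof.* For two columns $a,b$, let $\zeta_j=a_j+\mathrm i b_j$. After a rotation by $\phi$, they contribute
$$
\tfrac34\sum_j|\zeta_j|^4+\tfrac14\operatorname{Re}\Bigl(e^{4\mathrm i\phi}\sum_j\zeta_j^4\Bigr)
$$
to $\Lambda$. The angle $45^\circ$ therefore lowers $\Lambda$ by $\frac12\sum_j(a_j^4+b_j^4-6a_j^2b_j^2)$. The sum of these decreases over all pairs of columns is
$$
\tfrac12\bigl((n-1)\Lambda-3(\Theta-\Lambda)\bigr)=\tfrac{n+2}{2}\,\Delta,\qquad \Delta=\Lambda-\frac{3\Theta}{n+2}.
$$
A local minimum of a sinusoid is global, so $\Delta\le0$ at a local minimiser. If $\Delta>0$, the best pair lowers $\Delta$ by at least $\Delta/n$. Initially $\Delta\le\Theta$, so within the stated number of steps $\Delta\le\Theta/n^2\le3\Theta/n-3\Theta/(n+2)$. ∎

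For a correlation matrix the lower bound $\Theta/n$ equals one. Our first theorem shows that the two ends of the interval $[1,3]$ cannot be told apart efficiently.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for correlation matrices $\Sigma\succeq\delta I$, it is NP-hard to distinguish $\Lambda^*(\Sigma)\le1+\varepsilon$ from $\Lambda^*(\Sigma)\ge3-\varepsilon$.*

Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates the minimum within a constant ratio below three. Condition (2) translates this into a statement about probabilities.

**Corollary 1.** *Fix $S$, $K$ and a rational $\rho\in(0,1)$. Put $A=K-S^2/\rho^2$ and $A^*=(\rho^2+\sqrt3(1-\rho^2))^2$. Consider PRD with direction $\rho\mathbf 1$ on correlation matrices $\Sigma\succ\rho^2J$.*

*(a) If $A<1$, no factor gives valid probabilities.*

*(b) If $1<A<A^*$, deciding whether some factor does so is NP-hard.*

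*(c) If $A\ge A^*$, every local minimiser of $\Lambda$ does so, as does the greedy factor of Proposition 1.*

*Proof.* Part (a), which is due to Contreras (2026), follows from (2) and $\Lambda\ge1$. Part (c) follows from (2) and $\Lambda\le3$. In part (b), condition (2) reads $\Lambda(L)\le\lambda$ for a constant $\lambda\in(1,3)$. Every positive definite correlation matrix $R$ arises from $\Sigma=\rho^2J+(1-\rho^2)R$, so Theorem 2 applies. ∎

### 3.3. Feasibility for sample moments

A *sample* is a finite list of equally likely rational vectors. Its moments are attainable by definition, so the only question is whether they can be reproduced in the form required by the generator.

**Theorem 3.** *Fix rational numbers $S\ne0$ and $K>1+S^2$. There is $\delta>0$ for which the following task is NP-hard. The input is a sample with mean zero, whose covariance is a correlation matrix $\Sigma\succeq\delta I$ and whose marginals all have skewness $S$ and kurtosis $K$. The task is to distinguish two cases.*

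*(a) $\Sigma$ has a feasible factor.*

*(b) No line mixture with covariance $\Sigma$ has pooled skewness within $\delta$ of $S$ and pooled kurtosis at most $K+\delta$.*

Case (b) excludes much more than a feasible factor. The problem stays hard if singular entrywise powers are admitted, if any number of lines is allowed, or if only pooled moments are matched, up to a small fixed error.

A common repair for infeasibility is to raise the kurtosis target. When the targets are not required to come from a sample, hardness can survive an arbitrarily large fixed increase.

**Proposition 4.** *Fix $S$ and constants $K'\ge K>(1+|S|)^2$, with $K'<3$ if $S=0$. It is NP-hard to distinguish correlation matrices $\Sigma$ that have a feasible factor for $(S,K)$ from those for which no centred distribution with covariance $\Sigma$ has pooled skewness $S$ and pooled kurtosis at most $K'$.*

Together, Theorem 3 and Proposition 4 make feasibility NP-hard at every rational pair with $K>1+S^2$ outside the ray $S=0$, $K\ge3$.

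## 4. The hard instances

We start from the following form of the PCP theorem (see Håstad, 2001). There is $\gamma>0$ such that, for 3SAT formulas with three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. All formulas below are of one of these two kinds. By repeating clauses we may assume that their number exceeds any given constant.

Throughout, $G$ is a standard normal variable independent of everything else, and $\mathcal W$ is the Wasserstein distance of order one between laws. The norm $\|x\|$ without a subscript is the root mean square of the entries of $x$.

### 4.1. A covariance matrix that hides its scenarios

**Proposition 5.** *Fix $\delta\in(0,1)$ and a power of two $m\ge1/\delta$. Given a formula, a polynomial time algorithm either correctly reports that it is unsatisfiable or returns powers of two $N$ and $M_0$, a possibly singular rational correlation matrix $C$ of order $N$, and a subspace $W\perp\mathbf 1$ containing the range of $C-J/m$. Here $N$ is at least $m$ and at least the number of clauses, and the following statements hold.*

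*(a) If the formula is satisfiable, there is a list of $M_0$ colourings $[N]\to[m]$ such that $C_{jj'}$ is the fraction of them that give $j$ and $j'$ the same colour.*

*(b) If it is unsatisfiable, the coordinates split into blocks of equal size such that*
$$
\mathcal W\bigl(x_j,\ \sigma_q(x)G\bigr)\le\delta\|x\|\qquad(x\in W).
$$
*Here $j$ is a uniform coordinate, $q$ is a uniform block, and $\sigma_q(x)$ is the root mean square of $x$ on that block.*

In the first case, drawing one value for each colour produces scenarios with a marginal law of our choice. In the second, the entries of every vector in $W$ resemble a mixture of centred normal laws.

### 4.2. From hidden scenarios to a square factor

Call a law *dyadic* if it is uniform on a list of $2^s$ real numbers for some $s$. Fix a dyadic law $\nu$ whose moments $t_p$ satisfy $t_2=1$ and $t_3\ge0$, and whose mean $\rho=t_1\in[0,1)$ is rational. Fix a rational $\delta\in(0,1)$ and apply Proposition 5 with the least possible $m$. Put
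$$
\Gamma=\rho^2J+(1-\rho^2)C,\qquad M=2^{sm}M_0,\qquad P=N^2M.
$$
Let $D$ be the least odd power of three with $D\ge P^8$, and let $n=PD$. The *instance* associated with the formula is
$$
\Sigma=(1-\delta)\Bigl(\bigl(1-\tfrac1N\bigr)\Gamma+\tfrac1{N^2}I_N\Bigr)\otimes J_{n/N}+\delta'I_n, \tag{3}
$$
where $\delta'=1-(1-\delta)(1-N^{-1}+N^{-2})\ge\delta$. This is a rational correlation matrix with $\Sigma\succeq\delta I$, computable in polynomial time. With $c=\sqrt{1-\delta}$, define
$$
\lambda_3=c^3t_3+3c\delta\rho,\qquad \lambda_4=c^4t_4+6c^2\delta+\delta^2+\delta.
$$
These tend to $t_3$ and $t_4$ as $\delta\to0$.

**Lemma 6.** *Fix $\nu$ and $\delta$. The instance of a satisfiable formula has a factor $L$ with $\Lambda(L)=\lambda_4+o(1)$ as $N\to\infty$. If $t_3>0$ and*
$$
K>\lambda_4\bigl(1+S^2/\lambda_3^2\bigr), \tag{4}
$$
*this factor is feasible for all sufficiently large $N$. Both statements are uniform over formulas.*

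The factor has three parts. A part of low rank carries the hidden scenarios, and a flat part supplies the remaining variance. A diagonal part of size $n^{-1/4}$ makes the entrywise powers invertible at a cost of only $\delta$ in kurtosis.

### 4.3. Conditionally normal marginals

A pair of random variables $(Z,\sigma)$ with $\sigma\ge0$ and finite fourth moments is *admissible for $\rho$* if
$$
\mathbb EZ=0,\qquad \mathbb EZ^2=\rho^2,\qquad \mathbb E\sigma^2=1-\rho^2.
$$
We then write $U=Z+\sigma G$, so that
$$
\mathbb EU^3=\mathbb E[Z^3+3Z\sigma^2],\qquad \mathbb EU^4=\mathbb E[Z^4+6Z^2\sigma^2+3\sigma^4].
$$

**Lemma 7.** *Consider a sequence of instances of unsatisfiable formulas, with parameters $\delta_i\to0$ and $\rho_i\to\rho\in[0,1)$. Let $X^{(i)}$ be centred vectors with these covariances, whose pooled skewness tends to $S$ and whose pooled kurtosis has upper limit at most $K$. Then some pair admissible for $\rho$ satisfies $\mathbb EU^3=S$ and $\mathbb EU^4\le K$. If every $X^{(i)}$ is a line mixture, the pair can be chosen so that*
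$$
\mathbb E\bigl[Z\,1_{\{\sigma>0\}}\bigr]=0. \tag{5}
$$

The variable $Z$ is the limit of the average over assets. Condition (5) records that each line is centred separately, which is not required of a sample. The next lemma shows that this condition costs kurtosis whenever the skewness is nonzero.

**Lemma 8.** *Fix $S\ne0$. For $0<\rho<1$, let $\kappa(\rho)$ be the infimum of $\mathbb EU^4$ over admissible pairs with $\mathbb EU^3=S$.*

*(a) The function $\kappa$ is continuous, tends to infinity as $\rho\to0$, and tends to $1+S^2$ as $\rho\to1$.*

*(b) $\kappa(\rho)\ge2(1+S^2)/(1+\rho)$.*

*(c) No pair attaining the infimum satisfies (5).*

*(d) If $\rho$, $S$ and $K>\kappa(\rho)$ are rational, some admissible pair that is uniform on a finite list of rational points has $\mathbb EU^3=S$ and $\mathbb EU^4=K$.*

### 4.4. Assembling the reductions

In each proof it suffices to fix $\nu$ and $\delta$ so that large satisfiable formulas fall in the first case and unsatisfiable formulas in the second. Formulas rejected in Proposition 5 are already decided.

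*Proof of Theorem 2.* Let $\nu$ be uniform on $\{-1,1\}$. For small $\delta$, Lemma 6 gives $\Lambda^*\le1+\varepsilon$ in the satisfiable case.

For any factor, the uniform law on the points $\pm\sqrt n\,L_i$ has covariance $\Sigma$, pooled skewness zero and pooled kurtosis $\Lambda(L)$. Suppose that unsatisfiable formulas gave $\Lambda^*<3-\varepsilon$ for arbitrarily small $\delta$. Lemma 7 would yield a pair admissible for $\rho=0$ with $\mathbb EU^4\le3-\varepsilon$. Such a pair has $Z=0$ and $\mathbb EU^4=3\mathbb E\sigma^4\ge3$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 8(a), the equation $\kappa=K$ has a largest solution $\rho_*\in(0,1)$, and $\kappa<K$ on $(\rho_*,1)$. For any rational $\rho\in(\rho_*,1)$, part (b) applied at $\rho_*$ gives
$$
K>2(1+S^2)/(1+\rho).
$$
The number $\rho$ lies strictly between the roots of $(1+\rho)y^2=y+1$. The law on these roots with mean $\rho$ has $t_2=t_3=1$ and $t_4=2/(1+\rho)$, as follows by multiplying the equation by $1$, $y$ and $y^2$ and taking expectations. Approximate its two probabilities by dyadic fractions, and move the atoms so as to keep $t_1$ and $t_2$. This gives a dyadic law $\nu$ with $t_3>0$ and $K>t_4(1+S^2/t_3^2)$. For all small $\delta$, condition (4) then holds and $\rho_0=(1-\delta)\rho$ exceeds $\rho_*$. With these parameters, large satisfiable formulas fall in case (a).

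Take a sequence of such parameters with $\rho\to\rho_*$ and $\delta\to0$. If each choice admitted an unsatisfiable formula violating (b), Lemma 7 would give a pair that attains $\kappa(\rho_*)$ and satisfies (5). This contradicts Lemma 8(c). We can therefore fix a choice for which every unsatisfiable formula falls in case (b).

It remains to produce the sample without knowing which case holds. Since $C\succeq0$ and $N\ge1/\delta$, equation (3) gives $\Sigma\succeq\rho_0^2J$. In polynomial time we can find a rational rectangular matrix $B$ with
$$
BB^\top=(\Sigma-\rho_0^2J)/(1-\rho_0^2).
$$
To do so, use symmetric Gaussian elimination and write each pivot $p/q=pq/q^2$ as a sum of rational squares through the binary expansion of $pq$.

Let $g$ have entries uniform on the list consisting of six zeros and $1,1,-1,-1,2,-2$, with any four entries independent. The first four moments of each entry are $0,1,0,3$, and the same holds for each entry of $Bg$, because the rows of $B$ are Euclidean unit vectors. Fact (iii) of Appendix A.1, applied to sets of sizes three and four, realises $g$ on a uniform sample space of polynomial size.

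Finally, let $(Z,\sigma)$ be independent of $g$, with the fixed law given by Lemma 8(d) for $\rho_0$. The values of $Z\mathbf 1+\sigma Bg$ form a sample of polynomial size with mean zero, covariance $\Sigma$, and skewness $S$ and kurtosis $K$ in every coordinate. ∎

*Proof of Proposition 4.* Take a dyadic two point law with $\rho=0$ and with $t_3>0$ close to $\sqrt{|S|}$. Then $t_4=1+t_3^2$, so $t_4(1+S^2/t_3^2)$ is close to $(1+|S|)^2$ and (4) holds for small $\delta$. Every pair admissible for $\rho=0$ has $\mathbb EU^3=0$ and $\mathbb EU^4\ge3$. Lemma 7, with $K'$ in place of $K$, therefore gives the unsatisfiable case for all small $\delta$. ∎

## 5. Conclusion

Local minimisation already achieves the best constant guarantee for the minimum quartic factor that a polynomial time method can have, unless $\mathrm P=\mathrm{NP}$. Under the same assumption, no efficient method for GenUT can always decide whether a feasible rotation exists, even with access to the data behind the targets.

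These are worst case statements about very large instances, and they are consistent with the good performance reported on financial data. They show that a proof of such performance must use more about the data than attainability and a lower bound on the smallest eigenvalue. We make no hardness claim for GenUT on Pearson's boundary or on the ray $S=0$, $K\ge3$, and Corollary 1 concerns PRD with a prescribed direction.

## Appendix A. Proofs

### A.1. The hidden covariance matrix

We use three published facts.

(i) Suppose that two players who cannot communicate win a one round game with probability at most $1-\gamma'$, where $\gamma'>0$. Then they win all of $r$ independent copies played in parallel with probability at most $\omega^r$, where $\omega<1$ depends only on $\gamma'$ and the numbers of possible answers (Raz, 1998). Shared randomness does not change these bounds.

(ii) If $Y_1,\dots,Y_l$ are independent and centred, with total variance $\sigma^2>0$, then $\mathcal W(\sum_iY_i,\sigma G)\le\sigma^{-2}\sum_i\mathbb E|Y_i|^3$ (Goldstein, 2010). In particular, the distance is at most $b$ when all $|Y_i|\le b$.

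(iii) Fix $k$ and a set whose size is a power of a prime $p$. One can construct $l$ variables uniform on that set, any $k$ of which are independent, on a uniform sample space whose size is a power of $p$ and polynomial in $l$. It suffices to evaluate a random polynomial of degree below $k$ over a large enough finite field and project the values (Joffe, 1974).

*Proof of Proposition 5.*

**Masked constraints.** In this step and the next, arithmetic on bits is modulo two. A clause $e$ on variables $v_1,v_2,v_3$ holds exactly when $\prod_{i=1}^3(y_{v_i}+\epsilon_i)=0$, for suitable bits $\epsilon_i$. Replace each variable $y_v$ by three *shares* $y_{v,1},y_{v,2},y_{v,3}$. For each clause, introduce *masks* $z_{e,\tau,h}$, with $\tau\in[3]^3$ and $h\in[3]$, subject to 27 row constraints and three column constraints:
$$
\sum_h z_{e,\tau,h}=\prod_{i=1}^3(y_{v_i,\tau_i}+\epsilon_i)\quad(\tau\in[3]^3),\qquad \sum_\tau z_{e,\tau,h}=0\quad(h\in[3]).
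$$
The right sides of the row constraints add up to $\prod_i(y_{v_i}+\epsilon_i)$, where $y_v$ now denotes the sum of the shares. These 30 constraints therefore imply the clause.

Repeat some constraints to obtain a list $\mathcal C$ whose length is the next power of two. If the formula is unsatisfiable, every choice of shares and masks violates at least a fraction $\gamma/60$ of $\mathcal C$.

List the bits of each constraint in 27 positions, with repetitions when necessary. A *label* is an element of $\{0,1\}^{27}$. It is *valid* for the constraint if it gives equal values to repeated bits and satisfies the constraint.

**Random solutions.** Suppose that a satisfying assignment is given. Independently for each variable, choose its shares uniformly subject to their sum. Then, independently for each clause, choose its masks uniformly subject to its 30 constraints. For any $h^*\in[3]$, the two mask columns other than $h^*$ are independent uniform vectors with sum zero, whatever the shares are. Indeed, any two such columns extend uniquely through the row constraints, and the third column then has sum zero because the clause holds.

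The joint law of the labels of two constraints $c,c'$ does not depend on the assignment. To see this, choose $h^*$ so that neither is a column constraint with index $h^*$. Together they contain at most two shares of each variable, and these are independent uniform bits. The columns other than $h^*$ have the law just described. A mask from column $h^*$ can occur only in its row constraint, which determines it from the other bits there. This description defines a rational law $p_{c,c'}$ that can be computed for any formula, satisfiable or not.

The random solution is a function of independent uniform seed bits, two for each variable and 52 for each clause. Every value of the seeds gives a solution, and each label depends on at most 58 seeds.

**The output.** Let $r\le k$ be constants chosen below. A *question* is a tuple $q\in\mathcal C^k$, and an *answer* is a tuple $a\in\mathcal A=(\{0,1\}^{27})^k$ of labels.

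Given a set $\mathcal I\subseteq[k]$ of size $r$ and a position $i_t\in[27]$ for each $t\in\mathcal I$, let $\pi(a)$ retain the whole label $a_t$ for $t\notin\mathcal I$ and only its entry $i_t$ for $t\in\mathcal I$. The corresponding *view* of $q$ consists of $\mathcal I$, the constraints $q_t$ for $t\notin\mathcal I$, and the name of the bit in position $i_t$ of $q_t$ for $t\in\mathcal I$.

Let $V$ be the linear space of families $f=(f_q)$ of real functions on $\mathcal A$ with two properties. First, $f_q(a)=0$ unless each $a_t$ is valid for $q_t$. Second, the function
$$
(\pi f_q)(b)=\sum_{a:\,\pi(a)=b}f_q(a)
$$
depends on $q$, $\mathcal I$ and the positions only through the view.

The coordinates of $C$ are the pairs $(q,\xi)$, where $\xi$ is any map $\mathcal A\to[m]$. Their number $N=|\mathcal C|^km^{|\mathcal A|}$ is a power of two, polynomial in the size of the formula. Each question defines one block. Let $W$ consist of the vectors
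$$
x_{q,\xi}=\sum_{a\in\mathcal A}f_q^{\xi(a)}(a),\qquad f^1,\dots,f^m\in V,\quad \sum_hf^h=0. \tag{A.1}
$$
Their average on each block is zero, so $W\perp\mathbf 1$. Define
$$
C_{(q,\xi),(q',\xi')}=\sum_{a,a':\ \xi(a)=\xi'(a')}\ \prod_{t=1}^kp_{q_t,q'_t}(a_t,a'_t).
$$
The algorithm checks by rational linear algebra that $C$ is a correlation matrix and that the range of $C-J/m$ lies in $W$. It reports that the formula is unsatisfiable if a check fails.

**The satisfiable case.** Take $k$ independent random solutions. Let $\ell_q\in\mathcal A$ list the label of $q_t$ in solution $t$, and give $(q,\xi)$ the colour $\xi(\ell_q)$. Each entry of $C$ is the probability that two colours agree. This event depends on at most $116k$ seeds. By fact (iii), we may use a uniform sample space of polynomial size $M_0$, a power of two computable from the formula alone. This proves (a).

For each outcome, the family of indicator functions of the answers $\ell_q$ belongs to $V$. Let $e_h\in\{0,1\}^N$ indicate colour $h$. Taking $f^{h'}$ in (A.1) to be that family multiplied by $1_{\{h'=h\}}-1/m$ shows that $e_h-\mathbf 1/m\in W$. Since
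$$
C-J/m=\mathbb E\sum_h(e_h-\mathbf 1/m)(e_h-\mathbf 1/m)^\top
$$
and $C$ has unit diagonal, all checks succeed.

**The unsatisfiable case.** Put $\beta=\delta/(3m)$. We first choose $r$ and $k$ so that
$$
\mathbb E_q\|f_q\|_\infty\le3\beta\bigl(\mathbb E_q\|f_q\|_2^2\bigr)^{1/2}\qquad(f\in V), \tag{A.2}
$$
where the norms on $\mathbb R^{\mathcal A}$ are the usual unnormalised ones.

Assume that $\mathbb E_q\|f_q\|_2^2=1$. Call $q$ *good* if $\|f_q\|_\infty\ge\beta$ and $\|f_q\|_2\le1/\beta$, and let $\eta$ be the fraction of good questions. The questions failing the first condition contribute at most $\beta$ to the left side of (A.2). So do those failing the second, since for them $\|f_q\|_\infty\le\beta\|f_q\|_2^2$. Good questions contribute at most $\eta/\beta$. It is therefore enough to prove $\eta\le\beta^2$.

Consider the game in which one player receives a uniform constraint and the other receives the name of the bit in a uniform position of it. They win if the first returns a valid label that agrees in that position with the value returned by the second. A deterministic strategy of the second player is a choice of all shares and masks, so they lose with probability at least $\gamma/(60\cdot27)$. Let $\omega$ be given by fact (i), and choose
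$$
r\ \text{ with }\ 32\omega^r\le\beta^6,\qquad \varphi=2^{27r},\qquad k\ge r(16\varphi^2/\beta^4)^2.
$$
Every fibre of $\pi$ has at most $\varphi$ elements.

For a good $q$, the set $\mathcal B_q=\{a:|f_q(a)|\ge\beta/(4\varphi)\}$ has at most $16\varphi^2/\beta^4$ elements. Choose $\mathcal I$ and the positions uniformly. Two answers that differ in coordinate $t$ can have the same image only if $t\in\mathcal I$, which has probability $r/k$. Hence $\pi$ is injective on $\mathcal B_q$ with probability at least $1/2$.

Let $a^*$ maximise $|f_q|$, and put $\mathcal L=\{b:|(\pi f_q)(b)|\ge\beta/2\}$. Answers outside $\mathcal B_q$ contribute at most $\beta/4$ in absolute value to any fibre sum. When $\pi$ is injective on $\mathcal B_q$, it follows that $\pi(a^*)\in\mathcal L$. It also follows that every member of $\mathcal L$ has a preimage with $|f_q|\ge\beta/4$, so $|\mathcal L|\le16/\beta^4$.

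To play $r$ copies of the game, the players draw $\mathcal I$ and the constraints outside $\mathcal I$ with shared randomness, and insert what they receive in the coordinates of $\mathcal I$. The first player then knows $q$ and replies according to $a^*$. The second knows the view, which determines $\mathcal L$, and replies according to a uniform member of $\mathcal L$, or arbitrarily if it is empty. They win with probability at least $\eta\beta^4/32$. Fact (i) gives $\eta\le32\omega^r/\beta^4\le\beta^2$, which proves (A.2).

Now let $x$ be as in (A.1). For fixed $q$ and uniform $\xi$, its summands are independent, centred and bounded by $\sum_h\|f_q^h\|_\infty$. Their total variance is $\sigma_q(x)^2=m^{-1}\sum_h\|f_q^h\|_2^2$. Fact (ii), followed by (A.2) and the Cauchy–Schwarz inequality, gives
$$
\mathcal W\bigl(x_j,\sigma_q(x)G\bigr)\le\sum_h\mathbb E_q\|f_q^h\|_\infty\le3\beta\sqrt m\Bigl(\sum_h\mathbb E_q\|f_q^h\|_2^2\Bigr)^{1/2}=3\beta m\|x\|=\delta\|x\|.
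$$
This proves (b). ∎

### A.2. The square factor

*Proof of Lemma 6.* Implied constants depend only on $\nu$ and $\delta$, and $N$ is large. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Construction.** For each of the $M_0$ colourings, assign to the $m$ colours entries of the list defining $\nu$ in all $2^{sm}$ ways. Record the resulting vectors as the columns of an $N\times M$ matrix $Y$. Every row of $Y$ has empirical law $\nu$, and $YY^\top/M=\Gamma$.

Define a matrix $F$ of order $P$, with rows and columns indexed by $[N]\times[NM]$, by
$$
F_{(j,l),(j',l')}=\begin{cases}c\,1_{\{j=j'\}},& l'\le M,\\ c\,Y_{j,l'},& l'>M,\end{cases}
$$
where the column index of $Y$ is read modulo $M$. Counting columns shows that (3) is
$$
\Sigma=P^{-1}FF^\top\otimes J_D+\delta'I_n.
$$
Take a polar decomposition $F=(FF^\top)^{1/2}Q$ with $Q$ orthogonal, and put $\tilde F=(FF^\top+P\delta'D^{-1}I)^{1/2}Q$. The spectral norm of $\tilde F-F$, and hence each of its entries in absolute value, is at most $\sqrt{P/D}$.

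Since $P$ is a power of two, there is a symmetric Hadamard matrix $H$ of order $P$, namely Sylvester's. Since $D\equiv3\pmod4$, the quadratic character $\chi$ of the field with $D$ elements gives a matrix $\Xi=(\chi(x-y))_{x,y}$ with zero diagonal, other entries $\pm1$, and
$$
\Xi^\top=-\Xi,\qquad \Xi\mathbf 1=0,\qquad \Xi\Xi^\top=DI-J
$$
(Paley, 1933). Let $\Pi=I_P\otimes J_D/D$, $a=(\delta n)^{1/4}$ and $b=(\delta'-a^2/n)^{1/2}$, so that $b^2\to\delta$. Define $L=\hat L/\sqrt n$, where
$$
\hat L=\tilde F\otimes J_D+b\,H\otimes\Xi+a(I-\Pi).
$$
In $\hat L\hat L^\top$, the cross terms involving the first summand vanish, and the other two cancel because $H\otimes\Xi$ is skew symmetric. Thus
$$
\hat L\hat L^\top=D\,FF^\top\otimes J_D+n\delta'\Pi+(b^2n+a^2)(I-\Pi)=n\Sigma,
$$
and $L$ is a factor.

**Entrywise powers.** Put $\hat F=\tilde F-(a/D)I_P$, so that $\hat L=\hat F\otimes J_D+bH\otimes\Xi+aI_n$. The entries of $\hat F-F$ are $O(\sqrt{P/D})$. For $p\in\{3,4\}$, let $\phi_p(y)=\frac12((y+b)^p+(y-b)^p)$, that is,
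$$
\phi_3(y)=y^3+3b^2y,\qquad \phi_4(y)=y^4+6b^2y^2+b^4.
$$
Applying $\phi_p$ entrywise, we have
$$
\hat L^{\circ p}=\phi_p(\hat F)\otimes J_D+B_p\otimes\Xi+R_p\otimes I_D,
$$
where
$$
B_p=\tfrac12\bigl((\hat F+bH)^{\circ p}-(\hat F-bH)^{\circ p}\bigr),\qquad R_p=(\hat F+aI_P)^{\circ p}-\phi_p(\hat F).
$$
Here $\|B_p\|_\infty=O(P)$ and $\|R_p-a^pI\|_\infty=O(a^{p-1}+P)=O(a^{p-1})$.

Diagonalise $J_D$ and $\Xi$ simultaneously over $\mathbb C$. On the complement of $\mathbf 1\in\mathbb C^D$, the blocks of $\hat L^{\circ p}$ are $R_p\pm\mathrm i\sqrt D\,B_p$. They are nonsingular because $a^{p-1}+P\sqrt D=o(a^p)$. The remaining block describes the action on vectors $x\otimes\mathbf 1$. After division by $n$, it equals $\theta_pI+T_p+E_p$, where
$$
\theta_p=a^p/n,\qquad T_p=P^{-1}\phi_p(F),\qquad \|E_p\|_\infty=O\bigl(\sqrt{P/D}+\theta_p/a\bigr).
$$
Note that $\theta_3=\delta/a$ and $\theta_4=\delta$.

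**Inverting the remaining block.** The range of $T_p$ lies in the space $\mathcal U$ of vectors whose entry $(j,l)$ depends only on $j$. For $x\in\mathcal U$ with average $\bar x$, the definition of $F$ gives $T_px=\alpha_p\bar x\mathbf 1+\beta_px$, with
$$
\alpha_p=\Bigl(1-\frac1N\Bigr)\int\phi_p(cy)\,d\nu(y)+\frac{\phi_p(0)}N\ge0,\qquad \beta_p=\frac{\phi_p(c)-\phi_p(0)}{N^2}\ge\frac{c^p}{N^2}.
$$
Moreover, $\theta_p+\alpha_p+\beta_p\to\lambda_p$. Since $\Lambda(L)$ is the average entry of $n^{-1}\hat L^{\circ4}\mathbf 1$, this already gives $\Lambda(L)\to\lambda_4$.

On $\mathcal U$, the inverse of $\theta_pI+T_p$ is the map
$$
\Psi_px=\frac1{\theta_p+\beta_p}\Bigl(x-\frac{\alpha_p\bar x}{\theta_p+\alpha_p+\beta_p}\mathbf 1\Bigr),
$$
whose operator norm for the maximum norm is $O(N^2)$. On the whole space, the inverse is $\theta_p^{-1}(I-\Psi_pT_p)$. Using $\|T_p\|_\infty=O(1)$, $\theta_p\ge\delta/a$, $N^2\le P$ and $D\ge P^8$, we obtain
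$$
\|(\theta_pI+T_p)^{-1}E_p\|_\infty=O\Bigl(N^2a\sqrt{P/D}+N^2/a\Bigr)=O(P^{-1/4}).
$$
A Neumann series shows that the remaining block is nonsingular, and hence so is $L^{\circ p}$.

If $t_3>0$, both $\lambda_3$ and $\lambda_4$ are positive. As $(\theta_pI+T_p)^{-1}\mathbf 1=\mathbf 1/(\theta_p+\alpha_p+\beta_p)$, the same series shows that every entry of $(L^{\circ p})^{-1}\mathbf 1$ equals $n^{p/2-1}(\lambda_p^{-1}+o(1))$, uniformly. Therefore
$$
d_i=n\bigl(K/\lambda_4-S^2/\lambda_3^2+o(1)\bigr).
$$
Under (4), every $d_i$ eventually exceeds $n$, which gives (1). ∎

### A.3. The limiting marginal law

*Proof of Lemma 7.* Fix one instance and suppress its index. Repeating every coordinate $n/N$ times identifies $W$ with a subspace of $\mathbb R^n$ for which Proposition 5(b) still holds. Write
$$
X=\bar X\mathbf 1+X_W+X_\perp,
$$
where $\bar X$ is the average entry and $X_W$ is the orthogonal projection on $W$.

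By (3), $\Sigma$ is the sum of three symmetric matrices. The first is a multiple of $J$, whose coefficient tends to $\rho^2$ along the sequence. The second has range in $W$. The third is positive semidefinite with diagonal $1-(1-\delta)(1-1/N)\le2\delta$. Hence $\mathbb E\bar X^2\to\rho^2$ and $\mathbb E\|X_\perp\|^2\le2\delta$.

Let $j$ and $q$ be a uniform coordinate and a uniform block, independent of $X$. Conditioning on $X$ and using $\mathbb E\|X_W\|^2\le1$ gives
$$
\mathcal W\bigl(X_j,\ \bar X+\sigma_q(X_W)G\bigr)\le\delta+\sqrt{2\delta}.
$$
The pairs $(\bar X,\sigma_q(X_W))$ have bounded second moments, so a subsequence converges in law to some $(Z,\sigma)$. Along it, $X_j$ converges in law to $U=Z+\sigma G$.

The fourth moments of $X_j$ are eventually bounded, and by Jensen's inequality so are those of $\bar X$. Their moments of order at most three therefore converge, and Fatou's lemma gives $\mathbb EU^4\le K$. Thus $\mathbb EZ=0$, $\mathbb EZ^2=\rho^2$, $\mathbb EU^2=1$ and $\mathbb EU^3=S$, so the pair is admissible.

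For $t>0$, let $g_t(z,\sigma)$ be the point of $[-t\sigma,t\sigma]$ nearest to $z$. This function is continuous, is bounded by $|z|$ in absolute value, and satisfies $g_t(Tz,|T|\sigma)=Tg_t(z,\sigma)$ for every real $T$. If $X$ is a line mixture, it follows that $\mathbb Eg_t(\bar X,\sigma_q(X_W))=0$, because $T$ has mean zero on each line. Uniform integrability gives $\mathbb Eg_t(Z,\sigma)=0$. Letting $t\to\infty$ proves (5) by dominated convergence. ∎

### A.4. The least conditionally normal kurtosis

*Proof of Lemma 8.* Write $r=\rho^2$ and $v=1-r$, and let $y$ stand for $\sigma^2$. On $\mathbb R\times[0,\infty)$, define
$$
\psi(z,y)=(z,\ z^2,\ y,\ z^3+3zy),\qquad f(z,y)=z^4+6z^2y+3y^2.
$$
For $\mu\in\mathbb R^4$, let $\mathcal K(\mu)\in[0,\infty]$ be the infimum of $\mathbb Ef$ over laws with $\mathbb E\psi=\mu$. This function is convex, and $\kappa(\rho)=\mathcal K(\mu^0)$ for $\mu^0=(0,r,v,S)$.

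It is finite on the open set $\mathcal O=\{\mu_2>\mu_1^2,\ \mu_3>0\}$. Indeed, we may take $y$ constant, and a real variable with given mean and positive variance can have any third moment together with any sufficiently large fourth moment. Consequently $\mathcal K$ is continuous and has a subgradient at every point of $\mathcal O$.

**Parts (a) and (b).** Take an admissible pair with $\mathbb EU^3=S$, and put $b=\mathbb E[Z\sigma^2]$. Bessel's inequality for the orthogonal variables $1$ and $Z$, and the Cauchy–Schwarz inequality, give
$$
\mathbb E(Z^2+\sigma^2)^2\ge1+\frac{(S-2b)^2}{r},\qquad \mathbb E\sigma^4\ge v^2+\frac{b^2}{r},\qquad \mathbb E[Z^2\sigma^2]\ge\frac{b^2}{v}.
$$
The left sides, with weights $1$, $2$ and $4$, add up to $\mathbb EU^4$. Minimising the resulting bound over $b$ yields
$$
\mathbb EU^4-1-S^2\ \ge\ v^2\Bigl(2+\frac{S^2}{r(3-r)}\Bigr). \tag{A.3}
$$
Thus $\kappa\ge1+S^2$, and $\kappa\to\infty$ as $\rho\to0$. A constant $\sigma$ and a two point $Z$ give $\kappa\le r^2+S^2/r+6rv+3v^2$, which tends to $1+S^2$ as $\rho\to1$. This proves (a).

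Part (b) asks for
$$
\mathbb EU^4-1-S^2\ge(1+S^2)\frac{1-\rho}{1+\rho}.
$$
Suppose first that $\rho\le2/3$, and write $v^2=\vartheta(1-\rho)/(1+\rho)$ with $\vartheta=1+2\rho-2\rho^3-\rho^4$. Then $\vartheta\ge1/2$ and
$$
\vartheta-r(3-r)=(1-2\rho^3)+\rho(2-3\rho)>0,
$$
so (A.3) suffices.

For $\rho\ge2/3$, put $h=1+S^2/4$. For fixed real numbers $x$ and $\sigma$, expansion gives
$$
\mathbb E\bigl((x+\sigma G)^2-h\bigr)^2=(x^2+\sqrt3\sigma^2-h)^2+(6-2\sqrt3)x^2\sigma^2+2(\sqrt3-1)h\sigma^2.
$$
Applying this conditionally with $x=Z-S/2$, we find
$$
\mathbb EU^4-1-S^2=\mathbb E(U^2-SU-1)^2\ge2(\sqrt3-1)hv\ge\frac{(1+S^2)(1-\rho^2)}{\sqrt3+1}.
$$
This suffices because $(1+\rho)^2\ge25/9>\sqrt3+1$.

**Part (c).** Let $g$ be a subgradient of $\mathcal K$ at $\mu^0$. The subgradient inequality applied to point masses shows that
$$
\Phi=f-\mathcal K(\mu^0)-g^\top(\psi-\mu^0)
$$
is nonnegative for $y\ge0$. A minimising pair has $\mathbb E\Phi=0$, so it is supported on the zeros of $\Phi$. In the variable $x=z-g_4/4$,
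$$
\Phi=x^4+6x^2y+3y^2+c_2x^2+c_1x+c_0+c_3y
$$
for some constants $c_0,\dots,c_3$.

A zero with $y>0$ lies on the parabola $y=-x^2-c_3/6$, where the derivative in $y$ vanishes, and it is a local minimum of $\Phi$ along that parabola. There $\Phi$ is a quartic in $x$ with leading coefficient $-2$, which has at most one local minimum. Hence $\Phi$ has at most one zero with $y>0$. Since $\mathbb E\sigma^2>0$, this zero exists and has positive probability.

Assume (5). The zero just found then has $z=0$. Because $\mathbb EZ=0$ and $\mathbb EZ^2>0$, there are two further zeros with $y=0$, one with $z>0$ and one with $z<0$. On the line $y=0$, the function $\Phi$ is therefore a monic quartic in $x$ with two distinct double roots. It has no cubic term, so these roots are $\pm x_1$ and $c_1=0$.

Now $\Phi$ is even in $x$, so its unique zero with $y>0$ has $x=0$. It also has $z=0$, whence $x=z$ identically. Consequently $Z\in\{0,\pm x_1\}$ and $Z\sigma=0$ almost surely. This gives $S=\mathbb EZ^3=x_1^2\,\mathbb EZ=0$, a contradiction.

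**Part (d).** The set of attainable vectors $(\mathbb E\psi,\mathbb Ef)$ is convex. Above each $\mu\in\mathcal O$, it contains points whose last coordinate is arbitrarily close to $\mathcal K(\mu)$ and points whose last coordinate is arbitrarily large. It therefore contains the open set $\{(\mu,t):\mu\in\mathcal O,\ t>\mathcal K(\mu)\}$.

It is also contained in the closure of the convex hull of the vectors $(\psi,f)(z,\sigma^2)$ with $z$ and $\sigma\ge0$ rational. A convex subset of $\mathbb R^5$ has the same interior as its closure, so $(\mu^0,K)$ is a finite convex combination of these rational vectors. The weights solve a rational linear system with sign constraints and can be taken rational. Repeating points makes them equal. ∎

## References

Briët, J., Regev, O., Saket, R., 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13. arXiv:1412.4413.

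Broadbent, A., Grilo, A.B., 2022. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM Journal on Computing* 51.

Caprara, A., Furini, F., Gentile, C., Liberti, L., Lodi, A., 2026. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896.

Contreras, J.P., 2026. Feasible closed form moment matching for scenario generation through covariance rotations. arXiv:2610.23786.

Contreras, J.P., Bosch, P., Herrera, M., 2018. Comment on "An algorithm for moment-matching scenario generation with application to financial portfolio optimization". *European Journal of Operational Research* 269.

Crognaletti, G., et al., 2026. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529.

Dwork, C., Feige, U., Kilian, J., Naor, M., Safra, S., 1992. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO 1992*.

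Ebeigbe, D., et al., 2021. A generalized unscented transformation for probability distributions. arXiv:2104.01958.

Goldstein, L., 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Gur, T., O'Connor, J., Spooner, N., 2024. A zero-knowledge PCP theorem. arXiv:2411.07972.

Guruswami, V., Raghavendra, P., Saket, R., Wu, Y., 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms* 12.

Håstad, J., 2001. Some optimal inapproximability results. *Journal of the ACM* 48, 798–859.

Høyland, K., Wallace, S.W., 2001. Generating scenario trees for multistage decision problems. *Management Science* 47, 295–307.

Ishai, Y., Sahai, A., Wagner, D., 2003. Private circuits: securing hardware against probing attacks. *CRYPTO 2003*.

Joffe, A., 1974. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 161–162.

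Khot, S., 2002. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS 2002*.

Kurkin, A., Molteni, R., Dunjko, V., 2026. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404.

Neuhaus, J.O., Wrigley, C., 1954. The quartimax method. *British Journal of Statistical Psychology* 7, 81–91.

Paley, R.E.A.C., 1933. On orthogonal matrices. *Journal of Mathematics and Physics* 12, 311–320.

Pitowsky, I., 1991. Correlation polytopes: their geometry and complexity. *Mathematical Programming* 50, 395–414.

Ponomareva, K., Roman, D., Date, P., 2015. An algorithm for moment-matching scenario generation with application to financial portfolio optimisation. *European Journal of Operational Research* 240, 678–687.

Raz, R., 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27, 763–803.

Wang, B., Wang, R., Wang, Y., 2019. Compatible matrices of Spearman's rank correlation. *Statistics & Probability Letters* 151. arXiv:1810.03477.
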